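# A Short Convergence Proof for Dempe's Bundle Algorithm in Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe's convergence theorem for a bundle algorithm with a regularized convex lower level problem is proved by a short, self-contained argument. The assumptions are his: Slater's condition, constant rank and full rank conditions, a strong second order condition around the relevant level sets, bounded iterates, and a suitable control of the regularization parameter. The safeguards which his outline of the algorithm leaves to the literature are fixed here by explicit rules. The algorithm is shown to have an accumulation point with regularization parameter zero, which is Clarke stationary if the full rank condition holds at that point too. Two examples show that this proviso cannot be dropped and that the whole sequence need not converge.

**Keywords:** bilevel programming, parametric optimization, bundle algorithm, generalized gradient

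## 1. Introduction

Let $F,f,g_1,\dots,g_l\in C^2(\mathbb R^n\times\mathbb R^m,\mathbb R)$. For $\alpha\ge0$ let $\Psi_\alpha(y)$ be the solution set of

$$f(x,y)+\alpha\|x\|^2\to\min_x,\qquad g(x,y)\le 0. \tag{1}$$

We consider the bilevel programming problem

$$F(x,y)\to\text{“}\min_y\text{”},\qquad x\in\Psi_0(y),\quad y\in\mathbb R^m. \tag{2}$$

Its objective is ambiguous wherever $\Psi_0(y)$ has several elements. Whenever $\Psi_\alpha(y)=\{x_\alpha(y)\}$, put $G_\alpha(y)=F(x_\alpha(y),y)$. Dempe [2] applies Kiwiel's bundle method [6] to $G_\alpha$, lowering $\alpha>0$ at serious steps and at restarts. His main result [2, Theorem 5.5] says that this leads to a stationary point of $G_0$.

The proof in [2] computes the generalized Jacobian of $x_\alpha$ from the directional derivatives of [8], using an auxiliary quadratic and an auxiliary linear program. It then carries the chain of convergence lemmas of [6] over to variable $\alpha$, and treats restarts by a Lipschitz estimate in $\alpha$. We know of no other proof. The closest later work is that of Solla and Royset [10], who avoid the rank conditions by a second regularization and gradient sampling, that is, with a different algorithm.

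Our proof uses no result of [2], [6] or [8]. It rests on three observations.

- The full rank condition says that a certain Jacobian is surjective. The implicit function theorem therefore gives the generalized gradient without any directional derivatives.
- If the stationarity target of the algorithm stalls, then serious steps cease and $\alpha$ freezes. One elementary estimate for a fixed function then gives a contradiction.
- Restarts need no estimate, since the points at which they are made are stationary and so lie in the region of stability.

Three matters concerning the statement should be noted.

First, [2] only outlines the algorithm. We complete the outline by explicit safeguards of the customary kind, which we have not compared clause by clause with those of [6]. They serve only to make the line search finite and to drive the stationarity target to zero. The remaining proof applies to every completion with these two properties, which [2] takes from [6].

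Second, the full rank condition is a standing assumption on the lower level problem in [2, Section 5], but Theorem 5.5 there lists it for $\alpha>0$ only. With that narrower reading the theorem is false (Example 5.4). We prove a weaker stationarity condition under the narrower reading, and the stated one as soon as the full rank condition also holds at the limit.

Third, [2] speaks of the limit point of the iterates, inferring its existence from step lengths tending to zero. It need not exist (Example 5.5). We obtain a stationary accumulation point in any case, and this is the limit whenever there is one.

## 2. The lower level solution

Let $L_\alpha(x,y,\lambda)=f(x,y)+\alpha\|x\|^2+\lambda^Tg(x,y)$ and

$$\Lambda_\alpha(x,y)=\{\lambda\ge0:\nabla_xL_\alpha(x,y,\lambda)=0,\ \lambda^Tg(x,y)=0\}.$$

The following conditions from [2] are assumed throughout.

**(C)** For every $y$, the functions $f(\cdot,y)$, $g_i(\cdot,y)$ are convex, and the feasible set of (1) is nonempty and compact.

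**(MF)** For every $y$, some $x$ satisfies $g(x,y)<0$.

**(CR)** If $\alpha\ge0$ and $\bar x\in\Psi_\alpha(\bar y)$, every subfamily of $\{\nabla_xg_i(x,y):g_i(\bar x,\bar y)=0\}$ has constant rank near $(\bar x,\bar y)$.

Thus a feasible $x$ solves (1) if and only if $\Lambda_\alpha(x,y)\ne\emptyset$. For $\alpha>0$ the solution is unique. For $\alpha=0$ we use the following condition at a point $y$.

**(SSOC)** For some $x\in\Psi_0(y)$ and all $\lambda\in\Lambda_0(x,y)$, the matrix $\nabla^2_{xx}L_0(x,y,\lambda)$ is positive definite on $\{d:\nabla_xg_i(x,y)d=0\text{ whenever }\lambda_i>0\}$.

It makes $x$ a strict local minimizer [3], hence by convexity the only solution. Let $O\subseteq\mathbb R^m$ be an open set on which (SSOC) holds, and put

$$W=\big((0,\infty)\times\mathbb R^m\big)\cup\big([0,\infty)\times O\big).$$

This set is open relative to $[0,\infty)\times\mathbb R^m$, and $x_\alpha(y)$ is defined on it.

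Fix $(\bar\alpha,\bar y)\in W$, and let $\bar x=x_{\bar\alpha}(\bar y)$ and $I^0=\{i:g_i(\bar x,\bar y)=0\}$. Let $\mathcal I$ consist of the sets $I\subseteq I^0$ such that the gradients $\nabla_xg_i(\bar x,\bar y)$, $i\in I$, are linearly independent and some $\bar\lambda\in\Lambda_{\bar\alpha}(\bar x,\bar y)$ vanishes outside $I$. This $\bar\lambda$ is determined by $I$ and is a vertex of $\Lambda_{\bar\alpha}(\bar x,\bar y)$. For $I\in\mathcal I$ consider the system

$$\nabla_xL_\alpha(x,y,\lambda)=0,\qquad g_i(x,y)=0\ \ (i\in I),\qquad\lambda_i=0\ \ (i\notin I). \tag{3}$$

At the base point, $\nabla_xg_I$ has full row rank, and $\nabla^2_{xx}L_{\bar\alpha}$ is positive definite on its kernel because $\bar\alpha>0$ or (SSOC) holds. So the Jacobian of (3) in $(x,\lambda)$ is nonsingular. Hence (3) has a locally unique $C^1$ solution $(x^I_\alpha(y),\lambda^I_\alpha(y))$, which equals $(\bar x,\bar\lambda)$ at $(\bar\alpha,\bar y)$.

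The next lemma is known [8]. We include the usual argument.

**Lemma 2.1.** *The map $(\alpha,y)\mapsto x_\alpha(y)$ is continuous on $W$, and $x_\alpha(y)\in\{x^I_\alpha(y):I\in\mathcal I\}$ for all $(\alpha,y)\in W$ near $(\bar\alpha,\bar y)$.*

**Proof:** Let $(\alpha^k,y^k)\to(\bar\alpha,\bar y)$ in $W$ and $x^k=x_{\alpha^k}(y^k)$. By (C) and (MF), $\bar x$ is a limit of strictly feasible points, so there are points $\hat x^k\to\bar x$ feasible for $y^k$. Suppose $\|x^k-\hat x^k\|\ge r>0$ infinitely often. The point of $[\hat x^k,x^k]$ at distance $r$ from $\hat x^k$ is feasible and, by convexity, no worse than $\hat x^k$. An accumulation point of these points is a second solution at $(\bar\alpha,\bar y)$, which is impossible. Thus $x^k\to\bar x$.

By Carathéodory's theorem, choose $\lambda^k\in\Lambda_{\alpha^k}(x^k,y^k)$ whose support indexes linearly independent gradients. Pass to a subsequence on which this support is a fixed set $I$. Then $I\subseteq I^0$, and by (CR) the gradients remain independent at $(\bar x,\bar y)$. Hence $\lambda^k$ converges to an element of $\Lambda_{\bar\alpha}(\bar x,\bar y)$, and $I\in\mathcal I$. Local uniqueness in (3) gives $x^k=x^I_{\alpha^k}(y^k)$ for large $k$ in the subsequence. Since the sequence was arbitrary, the assertion follows. □

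## 3. The generalized gradient of the upper level objective

The symbol $\partial$ denotes Clarke's generalized gradient or Jacobian with respect to $y$, and $y$ is *stationary* for $G_\alpha$ if $0\in\partial G_\alpha(y)$. We use the following textbook facts.

- A continuous selection $h$ of finitely many $C^1$ maps $h_i$ is locally Lipschitz, and $\partial h(y)\subseteq\operatorname{conv}\{\nabla h_i(y):h_i(y)=h(y)\}$ [9, Chapter 4].
- For a locally Lipschitz function $h$, the convex set $\partial h(y)$ contains all limits of gradients taken at points tending to $y$. A bound on $\partial h$ along a segment is a Lipschitz constant there [1, Theorems 2.5.1 and 2.3.7].
- The chain rule for a $C^1$ outer function and a locally Lipschitz inner map holds with equality [1, Theorem 2.6.6]. Thus, on $W$,

$$\partial G_\alpha(y)=\{\nabla_xF(x_\alpha(y),y)A+\nabla_yF(x_\alpha(y),y):A\in\partial x_\alpha(y)\}. \tag{4}$$

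Put $G^I_\alpha(y)=F(x^I_\alpha(y),y)$ and

$$S(\bar\alpha,\bar y)=\operatorname{conv}\{\nabla G^I_{\bar\alpha}(\bar y):I\in\mathcal I\}.$$

The full rank condition of [2] at $(\bar\alpha,\bar y)$ reads as follows.

**(NE)** For each vertex $\bar\lambda$ of $\Lambda_{\bar\alpha}(\bar x,\bar y)$, with $J=\{i:\bar\lambda_i>0\}$, the following matrix has full row rank at $(\bar x,\bar y,\bar\lambda)$:

$$\begin{pmatrix}\nabla^2_{xx}L_{\bar\alpha}&\nabla_x^Tg_J&\nabla^2_{yx}L_{\bar\alpha}\\ \nabla_xg_{I^0}&0&\nabla_yg_{I^0}\end{pmatrix}.$$

**Lemma 3.1.** *Let $(\bar\alpha,\bar y)\in W$.*

1. *If $(\alpha^k,y^k)\to(\bar\alpha,\bar y)$ in $W$ and $v^k\in\partial G_{\alpha^k}(y^k)$, then $\operatorname{dist}(v^k,S(\bar\alpha,\bar y))\to0$. In particular, $\partial G_{\bar\alpha}(\bar y)\subseteq S(\bar\alpha,\bar y)$, and the generalized gradients are bounded on compact subsets of $W$.*
2. *As $y\to\bar y$, we have $G_{\bar\alpha}(y)-G_{\bar\alpha}(\bar y)=\langle v,y-\bar y\rangle+o(\|y-\bar y\|)$ uniformly in $v\in\partial G_{\bar\alpha}(y)$.*
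3. *If (NE) holds at $(\bar\alpha,\bar y)$, then $S(\bar\alpha,\bar y)=\partial G_{\bar\alpha}(\bar y)$.*

**Proof:** By Lemma 2.1, near $(\bar\alpha,\bar y)$ every $v\in\partial G_\alpha(y)$ is a convex combination of gradients $\nabla G^I_\alpha(y)$ with $G^I_\alpha(y)=G_\alpha(y)$. The finitely many $G^I$ are $C^1$ in $(\alpha,y)$ and agree at $(\bar\alpha,\bar y)$. This gives assertions 1 and 2.

For assertion 3, take $I\in\mathcal I$, its multiplier $\bar\lambda$, and the support $J\subseteq I$ of $\bar\lambda$. For a parameter $\tau$, set $\lambda_i=\tau$ on $I\setminus J$ and $\lambda_i=0$ outside $I$. Consider the equations

$$\nabla_xL_{\bar\alpha}(x,y,\lambda)=0,\qquad g_i(x,y)=0\ \ (i\in I),\qquad g_i(x,y)=-\tau\ \ (i\in I^0\setminus I)$$

in the unknowns $(x,\lambda_J,y)$. At $\tau=0$ they are solved by $(\bar x,\bar\lambda_J,\bar y)$, and their Jacobian there is the matrix in (NE). By the implicit function theorem they have solutions $(x^\tau,\lambda^\tau,y^\tau)\to(\bar x,\bar\lambda,\bar y)$ as $\tau\searrow0$.

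For small $\tau>0$, local uniqueness in (3) shows that $(x^\tau,\lambda^\tau)=(x^I_{\bar\alpha}(y^\tau),\lambda^I_{\bar\alpha}(y^\tau))$. The multipliers indexed by $I$ are positive there, and all other constraints are slack. These strict inequalities persist for $y$ near $y^\tau$, so $x^I_{\bar\alpha}(y)$ satisfies the Karush-Kuhn-Tucker conditions and equals $x_{\bar\alpha}(y)$. Therefore

$$\nabla G^I_{\bar\alpha}(\bar y)=\lim_{\tau\searrow0}\nabla G_{\bar\alpha}(y^\tau)\in\partial G_{\bar\alpha}(\bar y).\qquad\square$$

The pattern of this perturbation comes from [2, Theorem 3.3], where it is applied to a linearized system.

## 4. The bundle algorithm

Fix positive constants $m_p$, $m_\beta$, $u_{\min}\le u_{\max}$, $m_L<m_R<1$, $\omega<1$, $\bar t\le1\le T$, $\kappa\ge1$ and $\kappa_0\le1/T$. The stopping tolerance is zero, as in the convergence analysis of [2].

Iteration $s$ starts with a center $z^s$, a parameter $\alpha^s>0$, a target $\delta^s>0$, a radius $0<\rho^s\le\kappa\delta^s$, and a finite index set $J_s$ of *cuts*. Cut $k$ enters at the start of iteration $k$ and consists of a point $y^k$ and some $v^k\in\partial G_{\alpha^k}(y^k)$. Its error and its distance measure are

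$$\beta_{k,s}=|G_{\alpha^s}(z^s)-G_{\alpha^k}(y^k)-\langle v^k,z^s-y^k\rangle|,\qquad r_{k,s}=\|y^k-z^k\|+\sum_{i=k}^{s-1}\|z^{i+1}-z^i\|.$$

The *central cut* is the one made at the latest serious step, or the initial cut $y^1=z^1$ if there has been no such step. It has $\beta_{k,s}=r_{k,s}=0$. The center and the parameter change only where stated.

**Step 1.** Choose $u^s\ge u_{\min}$ such that the minimizer $d^s$ of

$$\max_{k\in J_s}\{\langle v^k,d\rangle-\beta_{k,s}\}+u^s\|d\|^2/2 \tag{5}$$

satisfies $\|d^s\|\le\rho^s$. Let $\eta^s_k\ge0$, with $\sum_k\eta_k^s=1$, be the multipliers, and call cut $k$ *active* if $\eta^s_k>0$. Put

$$p^s=\sum_k\eta^s_kv^k=-u^sd^s,\qquad b^s=\sum_k\eta^s_k\beta_{k,s},\qquad\sigma^s=\|p^s\|^2/u^s+b^s,$$

so that the maximum in (5) equals $-\sigma^s$ at $d^s$. Put

$$\varepsilon^s=\max\Big\{m_p(\|p^s\|+b^s),\ \max_{k\text{ active}}r_{k,s}\Big\}.$$

Stop if $\varepsilon^s=0$. If $\varepsilon^s\le\delta^s$, call the iteration *successful* and set $\delta^{s+1}=\omega\delta^s$. Otherwise set $\delta^{s+1}=\delta^s$.

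**Step 2.** If $m_p(\|p^s\|+b^s)\le\delta^s<\varepsilon^s$, make a *reset*: delete cuts, including at least one with $r_{k,s}>\delta^s$. After a reset, or if $\sigma^s=0$, go to the next iteration.

**Step 3.** Find $t\in(0,T]$, with $y^{s+1}=z^s+td^s$, and $v\in\partial G_{\alpha^s}(y^{s+1})$ giving one of the following two steps. Here $e=|G_{\alpha^s}(z^s)-G_{\alpha^s}(y^{s+1})+t\langle v,d^s\rangle|$.

- A *null step* requires $\langle v,d^s\rangle-e\ge-m_R\sigma^s$. Set $v^{s+1}=v$.
- A *serious step* requires $G_{\alpha^s}(y^{s+1})\le G_{\alpha^s}(z^s)-m_Lt\sigma^s$, together with $t\ge\bar t$ or $e\ge m_\beta\sigma^s$. Set $t_s=t$ and $z^{s+1}=y^{s+1}$. Choose $\alpha^{s+1}\in(0,\alpha^s]$ retaining at least half of the achieved decrease, so that

$$G_{\alpha^{s+1}}(z^{s+1})\le G_{\alpha^s}(z^s)-m_Lt_s\sigma^s/2, \tag{6}$$

and compute $v^{s+1}\in\partial G_{\alpha^{s+1}}(z^{s+1})$.

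Cuts are created only in Step 3, and a deleted cut does not return unless it is the central one. The remaining choices are free, subject to three safeguards.

**(S1)** After a serious step or a reset, $J_{s+1}$ contains the central cut. After a null step, it contains the new cut and all active cuts, and $u^{s+1}\ge u^s$.

**(S2)** $u^s\le\max\{u^{s-1},u_{\max}\}$ unless $\|d^s\|\ge\kappa_0\delta^s$.

**(S3)** If resets recur indefinitely while center and target stay fixed, then eventually $T\rho^s\le\delta^s$.

Rules (S2) and (S3) are easy to implement. Keep $\rho^s\ge\kappa_0\delta^s$, halve the radius at each reset until it reaches this floor, and do not enlarge it at null steps. In Step 1, raise the previous weight only as far as $\|d^s\|\le\rho^s$ requires.

The reset test, the tests for null and short serious steps, and (S1)–(S3) are the details not spelled out in [2]. Devices of this kind are due to Mifflin [7] and Kiwiel [4–6]; see also [11]. The following argument is likewise of a standard type.

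**Lemma 4.1.** *Step 3 can be completed by finitely many bisections.*

**Proof:** Omit the index $s$ and put $\varphi(t)=G_\alpha(z+td)-G_\alpha(z)+m_Lt\sigma$. If $\varphi(1)\le0$, then $t=1$ gives a serious step. Otherwise bisect $[0,1]$, keeping $\varphi\le0$ at the left end and $\varphi>0$ at the right end $t_i$. The intervals shrink to a point $t^*$ with $\varphi(t^*)=0$, so $t_i>t^*$.

Take any $v_i\in\partial G_\alpha(z+t_id)$ and put $c_i=\langle v_i,d\rangle+m_L\sigma$. Lemma 3.1(2) gives $c_i=\varphi(t_i)/(t_i-t^*)+o(1)$, whence $c_i-|c_i|\to0$. The error at $t_i$ is $e_i=|t_ic_i-\varphi(t_i)|\le|c_i|+o(1)$. Thus $\langle v_i,d\rangle-e_i\ge-m_L\sigma-o(1)$, and the null step test holds for large $i$. □

One execution of the algorithm is called a *run*. If it stops, its *endpoint* is the last pair $(\alpha^s,z^s)$. Otherwise its endpoints are the accumulation points of $(\alpha^s,z^s)$ along successful iterations. As in [2], a run in which $\alpha^s$ does not tend to zero is followed by a *restart* from an endpoint, with a smaller positive parameter.

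## 5. Convergence of the algorithm

Call a run *regular* if its pairs $(\alpha^s,z^s)$ lie in a compact subset of $W$. A run with bounded centers and $\inf_s\alpha^s>0$ is regular.

**Lemma 5.1.** *An infinite regular run has infinitely many successful iterations. Consequently $\delta^s\to0$.*

**Proof:** Suppose not, and discard initial iterations so that none is successful and $\delta^s=\delta$. Every iteration is then a reset, a serious step or a null step. Choose a compact neighborhood $N$, relative to $W$, of the closure of $\{(\alpha^s,z^s)\}$, and a bound $K$ for the generalized gradients on $N$.

*The predicted decrease stays away from zero.* The minimal value of (5) is $-\mu^s$, where $\mu^s=u^s\|d^s\|^2/2+b^s\ge0$. After a serious step or a reset, the central cut gives $\mu^{s+1}\le K^2/(2u_{\min})$. After a null step, averaging the retained active cuts gives the estimate familiar from [5],

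$$-\mu^{s+1}\ge\langle p^s,d^{s+1}\rangle-b^s+\frac{u^s}2\|d^{s+1}\|^2=-\mu^s+\frac{u^s}2\|d^{s+1}-d^s\|^2. \tag{7}$$

Hence $\mu^s\le M$ for some $M$. If $\|d^s\|\ge\kappa_0\delta$, then $u^s\le2M/(\kappa_0\delta)^2$, so by (S2) the weights are bounded. Step 3 is reached only when $m_p(\|p^s\|+b^s)>\delta$. Therefore, for some constant $c$,

$$\sigma^s\ge c>0\quad\text{at all serious and null steps.} \tag{8}$$

*Serious steps cease.* Otherwise (6), (8) and the boundedness of $G$ on $N$ give $t_s\to0$ along these steps. As $\|d^s\|\le\kappa\delta$, the segment $\{\alpha^s\}\times[z^s,z^{s+1}]$ eventually lies in $N$, and then $e\le2Kt_s\|d^s\|\to0$. So eventually neither $t_s\ge\bar t$ nor $e\ge m_\beta\sigma^s$ holds, a contradiction. From some index on, $z^s$ and $\alpha^s>0$ are thus constant.

*Resets cease.* Otherwise, by (S3), all sufficiently late cuts have $r_{k,s}\le\delta$. Only finitely many cuts then have $r_{k,s}>\delta$, and each reset removes one of them for good.

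*Null steps cannot continue forever.* Only null steps remain, so (7) shows that $\mu^s$ converges and $d^{s+1}-d^s\to0$. The new vectors $v^{s+1}$ are bounded, since the parameter is fixed and positive and the trial points are bounded. The new cut belongs to $J_{s+1}$, so the null step test gives

$$\sigma^{s+1}\le\beta_{s+1,s+1}-\langle v^{s+1},d^{s+1}\rangle\le m_R\sigma^s+\|v^{s+1}\|\,\|d^{s+1}-d^s\|.$$

Since $m_R<1$, it follows that $\sigma^s\to0$, contradicting (8). □

**Lemma 5.2.** *A regular run has an endpoint, and every endpoint satisfies $0\in S(\bar\alpha,\bar y)$.*

**Proof:** If the run stops, then $p^s=0$ and all active cuts have $r_{k,s}=0$. They were therefore made at $(\alpha^s,z^s)$, and $0\in\partial G_{\alpha^s}(z^s)\subseteq S(\alpha^s,z^s)$.

If the run is infinite, endpoints exist by Lemma 5.1. Let $(\alpha^s,z^s)\to(\bar\alpha,\bar y)$ along successful iterations. Along these, $p^s\to0$, and the active cuts satisfy $\|y^k-z^s\|\le r_{k,s}\le\delta^s\to0$.

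Their parameters $\alpha^k$ tend uniformly to $\bar\alpha$ as well. Indeed, let $\gamma>0$, and let $j$ be the last index with $\alpha^j>\bar\alpha+\gamma$, if there is one. Iteration $j$ is a serious step, so $r_{k,s}\ge\|z^{j+1}-z^j\|>0$ for $k\le j<s$. Such cuts are not active at late successful iterations.

Lemma 3.1(1) and the convexity of $S(\bar\alpha,\bar y)$ now give $\operatorname{dist}(p^s,S(\bar\alpha,\bar y))\to0$. Hence $0\in S(\bar\alpha,\bar y)$. □

The main hypothesis of [2, Theorem 5.5] is the following, where $\mathcal B$ is the open unit ball.

**(H)** There are $\theta,\alpha^*,\hat\varepsilon>0$, a number $\bar F$ and a bounded set $D$ such that (SSOC) holds on $D+2\theta\mathcal B$ and, for every $\alpha\in(0,\alpha^*)$, all stationary points of $G_\alpha$ have value at most $\bar F$ and $\{y:G_\alpha(y)\le\bar F+\hat\varepsilon\}\subseteq D$.

The theorem also involves a control of the parameter, which in [2] is specified within the proof.

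**(A1)** If there are infinitely many runs, their initial parameters tend to zero. Halving the parameter at each restart achieves this.

**(A2)** The parameter tends to zero within a run only if some iterate of that run satisfies

$$\alpha^s<\alpha^*,\qquad G_{\alpha^s}(z^s)\le\bar F+\hat\varepsilon. \tag{9}$$

**Theorem 5.3.** *Assume (C), (MF), (CR) and (H), and assume (NE) for all $\alpha>0$ and all $y$. Let the centers in each run of the algorithm of Section 4 be bounded. Then (A2) can be ensured by holding the parameter at a value in $(0,\alpha^*)$ for finitely many iterations. Under (A1) and (A2) the following hold.*

1. *If there are finitely many restarts, the last run has an endpoint. Let $(\bar\alpha,\bar y)$ be any of its endpoints. If the centers of this run converge, $\bar y$ is their limit.*
2. *If there are infinitely many restarts, the endpoints at which they are made form a bounded sequence. Let $(\bar\alpha,\bar y)$ be any of its accumulation points.*

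*In both cases $\bar\alpha=0$, $\bar y\in\operatorname{cl}D$, the triple $(x_0(\bar y),\bar y,0)$ is an accumulation point of the iterates $(x_{\alpha^s}(z^s),z^s,\alpha^s)$, and $0\in S(0,\bar y)$. If (NE) also holds at $(0,\bar y)$, then*

$$0\in\{\nabla_xF(x_0(\bar y),\bar y)A+\nabla_yF(x_0(\bar y),\bar y):A\in\partial x_0(\bar y)\}. \tag{10}$$

**Proof:** Take $O=D+2\theta\mathcal B$, so that $[0,\alpha^*]\times\operatorname{cl}D$ is a compact subset of $W$.

Consider a run with $\inf_s\alpha^s>0$. It is regular, so it has an endpoint $(\alpha,y)$, and $y$ is stationary for $G_\alpha$ by Lemmas 5.2 and 3.1(3). If $\alpha<\alpha^*$, then (H) gives $G_\alpha(y)\le\bar F$ and $y\in D$, and by continuity some iterate satisfies (9). Applied to a run with constant parameter, this proves the assertion about (A2).

In case 1, the last run has $\alpha^s\to0$ and so reaches (9). Both $\alpha^s$ and $G_{\alpha^s}(z^s)$ are nonincreasing, so all later centers lie in $D$. The run is therefore regular, and Lemma 5.2 gives endpoints, all of the form $(0,\bar y)$ with $\bar y\in\operatorname{cl}D$ and $0\in S(0,\bar y)$.

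In case 2, let $(\bar\alpha^\nu,\bar y^\nu)$ be the endpoint used after run $\nu$. By (A1), $\bar\alpha^\nu\to0$. We have seen that $0\in\partial G_{\bar\alpha^\nu}(\bar y^\nu)$, and that $\bar y^\nu\in D$ for large $\nu$. So the sequence is bounded, and each accumulation point $(0,\bar y)$ has $\bar y\in\operatorname{cl}D$ and, by Lemma 3.1(1), $0\in S(0,\bar y)$. Choosing in run $\nu$ an iterate within $1/\nu$ of $(\bar\alpha^\nu,\bar y^\nu)$ shows that $(0,\bar y)$ is an accumulation point of the iterates.

In both cases, Lemma 2.1 gives convergence of the corresponding lower level solutions to $x_0(\bar y)$. Finally, (10) follows from Lemma 3.1(3) and (4). □

The next example shows that (NE) cannot be omitted at $\alpha=0$. Its lower level problem is adapted from [2, Example 3.5]. A failure of Clarke stationarity for a penalty method is exhibited in [12].

**Example 5.4.** Let $F=x_1-yx_2+y^4$ and $f=(x_1-y)^2+(x_2-1)^2$, with constraints

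$$x_1+x_2\le1,\qquad-x_1+x_2\le1,\qquad\|x\|^2\le y^2+2.$$

Then $x_\alpha(y)$ is the projection of $(y,1)/(1+\alpha)$ onto $\{x:x_2\le1-|x_1|\}$. It has norm at most $\sqrt{1+y^2}$, so the third constraint is never active. Conditions (C), (MF), (CR) and (SSOC) hold everywhere. Since $x_\alpha$ is 1-Lipschitz, $G_\alpha(y)=y^4+O(1+y^2)$ and its generalized gradients are $4y^3+O(1+|y|)$, uniformly in $\alpha$. This gives (H).

For $\alpha>0$ the projected point has second coordinate less than 1, so at most one constraint is active. If none is, (NE) is trivial. If one is, the $x$ and $y$ columns of the matrix in (NE) have determinant $\pm4(1+\alpha)$. Thus (NE) holds for all $\alpha>0$.

For $|y|\le\alpha$ we have $x_\alpha(y)=(y,1)/(1+\alpha)$ and $G_\alpha(y)=y^4$. Every run started at $0$ therefore stops at once, and the restarts converge to $\bar y=0$. But $x_0(y)=(y/2,1-|y|/2)$, so $G_0(y)=-y/2+y|y|/2+y^4$ and $\partial G_0(0)=\{-1/2\}$. Hence (10) fails. □

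The last example shows that the centers in case 1 need not converge.

**Example 5.5.** Let $f=(x-1)^2$ with the constraint $x^2\le4$, which is never active. Writing $\xi=1-x$, take the $C^2$ function

$$F=\xi+y\,\xi^5\sin(1/\xi)+\max\{0,|y|-1\}^4,$$

where the middle term is zero at $\xi=0$. At $x_\alpha(y)$ we have $\xi=\alpha/(1+\alpha)$. All conditions on the problem hold, including (NE) at $\alpha=0$, and (H) holds with $\alpha^*=1$ and any sufficiently large $\bar F$.

Let $\alpha_j\searrow0$, $j\ge1$, correspond to $\xi_j=1/((j+\frac12)\pi)$. On $[-1,1]$ we have $G_{\alpha_j}(y)=\xi_j+(-1)^j\xi_j^5y$. Moreover $G_{\alpha_{j+1}}\le G_{\alpha_j}$ there, since $\xi_j-\xi_{j+1}=\pi\xi_j\xi_{j+1}>2\xi_j^5$.

Start at $0$ with parameter $\alpha_1$, keep only the central cut, and use $\rho^s=\delta^s$ and the least admissible weight with $u_{\min}=u_{\max}=1$. While the parameter is $\alpha_j$, we have $\varepsilon^s=m_p\xi_j^5$, so $\delta^s$ stays away from zero. Each iteration is a serious step with $t=1$ and length $\min\{\xi_j^5,\delta^s\}$. After finitely many steps $(-1)^jz^s\le-1/2$, and at that step we switch to $\alpha_{j+1}$, as Step 3 permits. The resulting run satisfies (A2) and $\alpha^s\to0$, but its centers oscillate between values at most $-1/2$ and values at least $1/2$. □

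## 6. Conclusions

For the algorithm specified in Section 4, Dempe's theorem follows from the implicit function theorem, textbook facts on generalized gradients, and the estimate (7). No directional derivatives of the lower level solution, no Lipschitz constant in $\alpha$ and no earlier convergence theorem for bundle methods are needed. The two qualifications in Theorem 5.3, namely (NE) at the limit and the use of accumulation points, cannot be dropped.
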